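# HOW MANY PAIRS MUST CLASH? DOMAIN-FREE BOUNDS FOR MAXIMUM NON-CLASHING TEACHING

Claude

*Autonomous unpublished manuscript*

## Abstract

In Maximum Non-Clashing Teaching (MNCT), each target receives at most $k$ labeled examples, and the goal is to separate as many target pairs as possible. We ask whether a fixed budget can separate almost all pairs once the concept class is large enough. We show that it cannot: on the class of all subsets of an $n$-element domain, two random targets clash with probability at least $2^{-O(k)}$, for every $n$ and every teaching map. More generally, over classes with at least $2^{n-d}$ targets and $n\ge d+k$, the smallest clash probability is $(1+d/k)^{-k}$, up to a factor $2^{O(k)}$. Thus the domain size in the classical counting bound can be replaced by the deficiency $d$. As an application, under the randomized Exponential Time Hypothesis, the best polynomial-time approximation ratio for unweighted MNCT with fixed budget $k$ is $1-2^{-\Theta(k)}$. The hardness holds even when one positive example per target would separate every pair.

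## 1 Introduction

In machine teaching, a teacher who knows the target chooses the examples that the learner sees. Non-clashing teaching (Kirkpatrick et al., 2019; Fallat et al., 2023) prevents collusion by requiring any two targets to disagree on an example chosen for one of them. The least budget meeting this requirement is the Non-Clashing Teaching Dimension (NCTD).

Anonymous (2027) recently proposed MNCT, which fixes the budget $k$ and maximizes the number of separated pairs. That work compares algorithms with the optimum. We ask about the optimum itself: *with $k$ fixed, can the fraction of clashing pairs always be made to vanish as the class grows? If not, how large must it remain?*

The class $\{0,1\}^n$ with $k=1$ and large $n$ shows why the answer is unclear. If every target selects the first coordinate, half of the pairs clash. If each selects the position of its first one, about $1/3$ clash. Random selections give about $1/4$, which might seem optimal, since a clash requires agreement on only two bits. However, a coordinated rule achieves $1/5$ (Proposition 4.4).

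Larger domains and budgets allow more elaborate coordination, and independence of a few examples at a time does not limit it. Indeed, the random tournament classes of Simon (2023) look almost uniform on every constant number of examples, yet have NCTD one.

### 1.1 Related Work

The power set has NCTD $\lceil n/2\rceil$ (Fallat et al., 2023), so a fixed budget must leave some clashes. Kirkpatrick et al. (2019) bounded the size of a class of NCTD $k$ by $2^k\binom nk$, and Simon (2023) improved this by a factor of order $\sqrt k$. By Turán's theorem, these results give a clash probability of order at least $n^{-k}$ for fixed $k$, which tends to zero with $n$.

The closest earlier result is the decision list compression theorem of Lovett, Wu, and Zhang (2020). If each target selects the first satisfied term of a decision list, then only targets using the same term clash, and their work yields a bound independent of $n$. General teaching maps have no such order, and their clash relation need not be transitive. We use their combination of random restrictions and hypercontractivity, and Lemma 3.2 is theirs up to a constant. Our main new step transfers clashes from correlated to independent targets without an order.

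For $k=1$, the problem resembles Levine's hat puzzle. The recursion on triples in Proposition 4.4 is adapted from strategies for that puzzle (Buhler et al., 2014). Heilman and Tamuz (2025) use Fourier estimates related to those in Appendix A.5.

For MNCT, Anonymous (2027) obtains ratio $3/4$ for fixed $k$. Their hardness results require either pair weights, or positive examples and an unbounded budget. Our reduction combines a grid version of birthday repetition (Aaronson et al., 2014) with Simon's tournament classes. Its analysis uses conditioning to reduce correlations, as in Raghavendra and Tan (2012).

### 1.2 Our Contributions

Table 1 lists our results. The main one, Theorem 4.2, determines the unavoidable clash probability up to a factor $2^{O(k)}$. Theorem 5.4 applies the lower bound to approximation. We have not optimized the constants.

**Table 1:** Main results. Here $c>0$ is an absolute constant.

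| Type | Setting | Result |
|---|---|---|
| Clash probability | Power set | Minimum between $2^{-194k}$ and $5^{-k}+o(1)$ |
| | At least $2^{n-d}$ targets | At least $c^k(1+d/k)^{-k}$; tight up to $c^k$ |
| Hardness | Unweighted MNCT; fixed $k$ | No ratio above $1-2^{-200k}$ under randomized ETH |

Statements marked "\*" are proved in the appendix.

## 2 Preliminaries and Problem Definition

We identify the example domain with $[n]$ and a concept class with a set $\mathcal C\subseteq\{0,1\}^n$ of $m$ targets. A *teaching map of budget* $k\ge1$ assigns to each $x\in\mathcal C$ a set $T(x)\subseteq[n]$ of size at most $k$. Targets $x,y$ *clash*, written $x\sim y$, if they agree on $T(x)\cup T(y)$. Otherwise they are *separated*.

Let $\mathrm{sep}(T)$ count the separated unordered pairs, and let $\mathrm{OPT}_k(\mathcal C)$ be its maximum. The variant of NCTD allowing only positive examples is $\mathrm{NCTD}^+$.

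**Definition 2.1** (Clash probability). For independent uniform $x,y\in\mathcal C$, let
$$\mathrm{cl}(T)=\Pr[x\sim y]=1-2\,\mathrm{sep}(T)/m^2 .$$

This differs by at most $1/m$ from the fraction of distinct pairs that clash. The familiar halving argument gives a baseline.

**Proposition 2.2 (\*).** *For every class, a budget-$k$ map with $\mathrm{sep}(T)\ge(1-2^{-k})\binom m2$ can be found in polynomial time.*

Let $\mu$ be the uniform measure on the cube. A *$k$-subcube* is obtained by fixing at most $k$ coordinates. Logarithms, entropy $\mathsf H$, and mutual information $\mathsf I$ are in base two. We write $\chi_J(x)=(-1)^{\sum_{i\in J}x_i}$ and $\hat g(J)=\mathbb E_\mu[g\chi_J]$.

The symbols $\Pr^*$ and $\mathbb E^*$ refer to a *correlated pair*: $x$ is uniform on the cube, and $y_i=x_i$ independently with probability $2/3$. The hypercontractive inequality (O'Donnell, 2014, Chapter 9) gives, whenever $|g|\le1$,
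$$\mathbb E^*[g(x)g(y)]=\sum_J3^{-|J|}\hat g(J)^2\le\|g\|_{4/3}^2\le(\mathbb E_\mu|g|)^{3/2}.\tag{1}$$

## 3 A Basic Lower Bound

We first show that correlated targets often clash. We then remove the correlation in two steps, one for each target's teaching set. In Sections 3.1–3.3, $\Pr$ refers to independent uniform points of the whole cube unless stated otherwise.

### 3.1 Correlated targets

**Lemma 3.1.** *For every budget-$k$ map on $\mathcal C$ and every $f\ge0$ supported on $\mathcal C$,*
$$\mathbb E^*\big[f(x)f(y)\mathbf 1_{x\sim y}\big]\ge(2/9)^k(\mathbb E_\mu f)^2.$$

*Proof.* Let $W$ contain each coordinate independently with probability $1/3$, and let $z$ be an independent uniform point. For $x\in\mathcal C$, put
$$L_x=3^{|T(x)|}\,2^{|W|}\,\mathbf 1[T(x)\subseteq W,\ z_W=x_W].$$
Then $\mathbb E_{W,z}L_x=1$. The correlated pair has density $D(x,y)=\prod_i(\frac23+\frac23\mathbf 1_{x_i=y_i})$ relative to $\mu\times\mu$. Multiplying over coordinates gives
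$$\mathbb E_{W,z}[L_xL_y]=3^{|T(x)|+|T(y)|}\,2^{-|T(x)\cup T(y)|}D(x,y)\mathbf 1_{x\sim y}\le(9/2)^kD(x,y)\mathbf 1_{x\sim y},$$
because $|T(x)\cup T(y)|\ge(|T(x)|+|T(y)|)/2$. Now use $(\mathbb E_\mu f)^2\le\mathbb E_{W,z}\big[(\mathbb E_xf(x)L_x)^2\big]$. □

### 3.2 One-sided relations

**Lemma 3.2** (Lovett et al., 2020, with $12$ in place of $9/2$). *Let $Q_1,Q_2,\dots$ be $k$-subcubes, and let $H_j=Q_j\setminus\bigcup_{i<j}Q_i$. Then $\sum_j\sqrt{\mu(H_j)}\le(9/2)^k$.*

*Proof.* Let every point of $H_j$ select the coordinates fixed by $Q_j$, and set $f=\mu(H_j)^{-1/2}$ on each nonempty $H_j$. Points in different sets $H_j$ are separated. Writing $S$ for the sum in the statement, Lemma 3.1 and (1) give
$$(2/9)^kS^2\le\sum_{j:H_j\ne\varnothing}\mu(H_j)^{-1}\mu(H_j)^{3/2}=S.\qquad\square$$

Call a relation *one-sided* if it has the form $E=\{(x,y):x\in X,\ y\in Y\cap Q_x\}$, where $X,Y$ are arbitrary sets and each $Q_x$ is a $k$-subcube.

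**Lemma 3.3.** *Every one-sided relation satisfies $\Pr[E]\ge2^{-8k}\Pr^*[E]^3$.*

*Proof.* Let $p=\Pr^*[E]$, $\kappa=(9/2)^k$, and $\tau=(p/(2\kappa))^2$. Call $x\in X$ *light* if $\mu(Y\cap Q_x)\le\tau$. List the subcubes of the light points in any order, and let $Y'$ be the part of $Y$ that they cover. By Lemma 3.2,
$$\mu(Y')\le\sum_j\min\{\tau,\mu(H_j)\}\le\kappa\sqrt\tau=p/2 .$$
Every pair in $E$ with $x$ light has $y\in Y'$. Both marginals of the correlated pair are uniform, so the points of $X$ that are not light have measure at least $p/2$. Hence $\Pr[E]\ge p\tau/2=p^3/(8\kappa^2)\ge2^{-8k}p^3$. □

### 3.3 Removing the correlation

Fix a budget-$k$ map on $\mathcal C$, and let $\alpha=\mu(\mathcal C)$. Assign each coordinate independently and uniformly to one of three sets $I,J,K$. Any fixed pair of targets satisfies
$$T(x)\setminus T(y)\subseteq I,\qquad T(y)\setminus T(x)\subseteq J,\qquad T(x)\cap T(y)\subseteq K\tag{2}$$
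with probability at least $9^{-k}$. By Lemma 3.1, we can therefore fix a partition for which
$$\eta:=\Pr{}^*[x,y\in\mathcal C,\ x\sim y,\ \text{and (2) holds}]\ge(2/81)^k\alpha^2\ge2^{-6k}\alpha^2 .$$

The *core* of $x$ is the set $T(x)\cap K$ together with its labels under $x$. In every pair counted by $\eta$, the two targets have the same core. Let $\mathcal C_\sigma$ consist of the targets with core $\sigma$, and let $\eta_\sigma$ be their contribution to $\eta$. By (1), $\eta_\sigma^{2/3}\le\mu(\mathcal C_\sigma)$, so $\eta\le\max_\sigma\eta_\sigma^{1/3}$. Fix $\sigma$ with $\eta_\sigma\ge\eta^3$.

Let $X=\{x\in\mathcal C_\sigma:T(x)\cap J=\varnothing\}$ and $Y=\{y\in\mathcal C_\sigma:T(y)\cap I=\varnothing\}$. Define
$$E=\{(x,y)\in X\times Y:\ x,y\text{ agree on }T(x)\cap I\text{ and on }T(y)\cap J\}.$$
All pairs in $E$ clash, and $\Pr^*[E]\ge\eta^3$.

Fix both points outside $I$. Membership in $X$ is then a condition on $x_I$. Membership in $Y$ and agreement on $T(y)\cap J$ are conditions on $y_I$ alone. Agreement on $T(x)\cap I$ places $y_I$ in a $k$-subcube determined by $x_I$. This section of $E$ is thus one-sided. By Lemma 3.3 and convexity, making $x_I,y_I$ independent leaves $E$ with probability at least $2^{-8k}\eta^9$.

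Now fix $x_I,y_I$. The section of $E$ on $J\cup K$ is one-sided with the roles of $x$ and $y$ exchanged. A second application gives
$$\Pr[E]\ge2^{-8k}\big(2^{-8k}\eta^9\big)^3\ge2^{-194k}\alpha^{54}.$$
Dividing by $\alpha^2$ proves the following.

**Theorem 3.4.** *Every budget-$k$ map on a nonempty class $\mathcal C$ satisfies $\mathrm{cl}(T)\ge2^{-194k}\mu(\mathcal C)^{52}$.*

We will also need randomized teaching sets and nonuniform targets.

**Corollary 3.5.** *Let $(x,S)$ be a random pair with $x\in\{0,1\}^n$, $S\subseteq[n]$, and $|S|\le k$. Suppose that each value of $x$ has probability at most $\Lambda2^{-n}$. If $(x',S')$ is an independent copy, then $x,x'$ agree on $S\cup S'$ with probability at least $2^{-194k}\Lambda^{-52}$.*

*Proof.* For each value $(z,S_0)$ of probability $p$, give the teaching set $S_0$ to $\lfloor2^{n+\ell}p/\Lambda\rfloor$ points of $\{z\}\times\{0,1\}^\ell$. The hypothesis allows all these points to be distinct. As $\ell\to\infty$, the resulting class has measure tending to $1/\Lambda$, and its clash probability tends to the probability in question. Apply Theorem 3.4. □

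## 4 An Improved Bound Based on Random Projections

For $|\mathcal C|\ge2^{n-d}$, Theorem 3.4 loses a factor exponential in $d$. We reduce this loss to the correct polynomial by discarding most unselected coordinates.

### 4.1 Projecting the class

Appending free coordinates preserves both $\mu(\mathcal C)$ and $\mathrm{cl}(T)$, and enlarging teaching sets creates no clashes. We may therefore assume $|T(x)|=k$ for all $x$.

Choose $x$ uniformly from $\mathcal C$ and put $W_0=[n]$. Obtain $W_{t+1}$ by keeping $T(x)$ and keeping each other element of $W_t$ independently with probability $1/2$. The remaining coordinates eventually have almost full entropy, although their identities reveal information about $x$.

**Lemma 4.1 (\*).** *If $2^t\ge d/k$, then $\mathbb E|W_t|-\mathsf H(x_{W_t}\mid W_t)\le81k$.*

Take the least $t\ge0$ with $2^t\ge1+d/k$, and let $\varepsilon=2^{-t}$. Let $\pi$ be the law of a set containing each coordinate independently with probability $\varepsilon$. Define
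$$\mathcal C_W=\{x\in\mathcal C:T(x)\subseteq W\},\qquad a_W=\varepsilon^{-k}|\mathcal C_W|/|\mathcal C|.$$
Then $\Pr[W_t=W]=a_W\pi(W)$. Given $W_t=W$, the target $x$ is uniform on $\mathcal C_W$. Let $g_W$ be the conditional density of $x_W$ relative to the uniform measure on $\{0,1\}^W$.

Lemma 4.1 says that $\log g_{W_t}(x_{W_t})$ has expectation at most $81k$. Since $u\log u\ge-1$, its positive part has expectation at most $82k$. Let $\beta_W$ be the fraction of $\mathcal C_W$ on which $g_W\le2^{164k}$, with $\beta_W=0$ if $\mathcal C_W$ is empty. Markov's inequality gives $\mathbb E\beta_{W_t}\ge1/2$.

When $\beta_W>0$, apply Corollary 3.5 to the projection of this part of $\mathcal C_W$, with $\Lambda=2^{164k}/\beta_W$. It follows that two uniform members of $\mathcal C_W$ clash with probability at least $c_0^k\beta_W^{54}$, for an absolute constant $c_0>0$.

A set drawn from $\pi$ contains the teaching sets of a fixed pair with probability at most $\varepsilon^k$. Averaging over clashing pairs and using Jensen's inequality twice,
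$$\varepsilon^k\,\mathrm{cl}(T)\ \ge\ \varepsilon^{2k}c_0^k\,\mathbb E_\pi\big[a_W^2\beta_W^{54}\big]\ \ge\ \varepsilon^{2k}c_0^k\big(\mathbb E\beta_{W_t}^{27}\big)^2\ \ge\ 2^{-54}\varepsilon^{2k}c_0^k .$$
Since $1/\varepsilon\le2(1+d/k)$, we obtain our main result.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that every budget-$k$ map on a nonempty class $\mathcal C\subseteq\{0,1\}^n$ with $|\mathcal C|\ge2^{n-d}$ satisfies*
$$\mathrm{cl}(T)\ge c^k(1+d/k)^{-k}.$$

A non-clashing map has $\mathrm{cl}(T)=1/m$. Taking $d=n$ therefore recovers the counting bound of Kirkpatrick et al. (2019), up to a factor $2^{O(k)}$.

### 4.2 Tightness of the bound

Let $d\ge0$ be an integer and $n\ge d+k$. If $d\ge k$, take all vectors with exactly $k$ ones among the first $d+k$ coordinates, and let each select those ones. Since $\binom{d+k}k\ge(1+d/k)^k\ge2^k$, there are at least $2^{n-d}$ targets. The clash probability is $1/\binom{d+k}k$. If $d<k$, take the whole cube with $T(x)=[k]$, which has clash probability $2^{-k}$.

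**Proposition 4.3.** *For all integers $d\ge0$ and $n\ge d+k$, some class with at least $2^{n-d}$ targets has a budget-$k$ map with $\mathrm{cl}(T)\le(1+d/k)^{-k}$.*

The exponential factor in Theorem 4.2 cannot be removed, and its base is at most $1/5$.

**Proposition 4.4 (\*).** *For fixed $k$ and $n\to\infty$, the class $\{0,1\}^n$ has a budget-$k$ map with $\mathrm{cl}(T)=5^{-k}+o(1)$.*

## 5 Hardness of Approximation

We use the randomized Exponential Time Hypothesis (ETH) in the following form: no bounded-error algorithm decides 3SAT with $s$ clauses in time $2^{o(s)}$ (Impagliazzo et al., 2001). Our reduction hides a tournament among many examples. For unsatisfiable formulas, it leaves the teacher essentially facing a power set.

### 5.1 The construction

An *agreement instance* has a set $U$ of $M$ players with nonempty label sets $\Sigma_u$. It also has a set $\Gamma$ with an involution $\gamma\mapsto\bar\gamma$, and maps $\pi_{uv}:\Sigma_u\to\Gamma$ for all $(u,v)\in U^2$. Labels $a\in\Sigma_u$ and $b\in\Sigma_v$ are *consistent* if $\pi_{vu}(b)=\overline{\pi_{uv}(a)}$.

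**Lemma 5.1 (\*).** *Fix $0<\delta<1/2$. Given a 3CNF formula with $s$ clauses, in time $2^{\sqrt s\,\mathrm{polylog}\,s}$ one can either refute it or construct an agreement instance with the following properties.*

1. *If the formula is satisfiable, some labeling is consistent on all of $U^2$.*
2. *Otherwise, for any labelings $(a_u)$ and $(b_v)$, the labels $a_u,b_v$ are consistent for at most $\delta M^2$ ordered pairs.*
3. *For distinct $a,a'\in\Sigma_u$, at most $\delta M$ players $v$ satisfy $\pi_{uv}(a)=\pi_{uv}(a')$.*
4. *As $s\to\infty$, we have $M\to\infty$ and $\log\sum_u|\Sigma_u|=o(\sqrt M)$.*

Let $V$ contain $\lceil1/\delta\rceil$ copies of each player, with the inherited labels and maps. Introduce an example $(u,a)$, *owned* by $u$, for each $u\in V$ and $a\in\Sigma_u$. Independently for each unordered pair of distinct $u,v\in V$, choose a uniformly random function $h_{uv}:\Gamma\to\{0,1\}$, and put $h_{vu}(\bar\gamma)=1-h_{uv}(\gamma)$. The targets are $C_v$, for $v\in V$, where
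$$C_v(u,a)=\begin{cases}1&\text{if }u=v,\\ h_{uv}(\pi_{uv}(a))&\text{if }u\ne v.\end{cases}$$

If the formula is satisfiable, take the labeling from property 1 and let $C_u$ select the positive example $(u,a_u)$. For $u\ne v$, we have $C_v(u,a_u)+C_u(v,a_v)=1$. All targets are therefore distinct, and all pairs are separated.

### 5.2 Soundness

The values of a target on different examples need not be independent, since two examples may read the same random bit. The next lemma extends the power-set bound to this situation.

**Lemma 5.2 (\*).** *For every $k$ and $\varepsilon>0$, the following holds for all sufficiently small $\delta>0$. Let $\varphi_v:E\to B$, for $v\in U$, be maps between finite sets. Suppose that $\Pr_v[\varphi_v(e)=\varphi_v(e')]\le\delta$ for uniform $v$ and all $e\ne e'$.*

*Choose $v$ and $z\in\{0,1\}^B$ independently and uniformly, and put $C=z\circ\varphi_v$. Let $S\subseteq E$ be a random set of size at most $k$, depending arbitrarily on $(v,z)$. If $(C',S')$ is an independent copy of $(C,S)$, then $C,C'$ agree on $S\cup S'$ with probability at least $2^{-196k}-\varepsilon$.*

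**Lemma 5.3 (\*).** *Fix $k$ and a sufficiently small $\delta$. For every sufficiently large unsatisfiable formula, with probability at least $2^{-201k}$ the constructed targets are distinct and $\mathrm{OPT}_k\le(1-2^{-200k})\binom m2$.*

**Theorem 5.4.** *Fix $k\ge1$ and $0<\xi<1$. Under randomized ETH, no bounded-error algorithm running in time $N^{(\log N)^{1-\xi}}$ on inputs of size $N$ distinguishes*
$$\mathrm{NCTD}^+(\mathcal C)=1\qquad\text{from}\qquad\mathrm{OPT}_k(\mathcal C)\le(1-2^{-200k})\tbinom m2 .$$
*Consequently, the supremum of the polynomial-time approximation ratios for unweighted MNCT with budget $k$ lies between $1-2^{-k}$ and $1-2^{-200k}$.*

*Proof.* Run the reduction a sufficiently large constant number of times, and apply an amplified distinguisher to each output. Reject the formula if it is refuted, if two targets coincide, or if some output is assigned to the second case. By Section 5.1 and Lemma 5.3, this decides 3SAT with bounded error. Since $\log N\le\sqrt s\,\mathrm{polylog}\,s$, the running time is $2^{o(s)}$.

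Any ratio above $1-2^{-200k}$ would distinguish the two cases. Proposition 2.2 supplies ratio $1-2^{-k}$. □

For fixed $k$, MNCT is a dense constraint satisfaction problem over a polynomial-size alphabet. Such problems have quasi-polynomial additive approximation schemes (see Aaronson et al., 2014), so this gap problem is not expected to be NP-hard.

## 6 Conclusion

A fixed teaching budget leaves a constant fraction of clashing pairs on every large dense class. We determined this fraction up to a factor $2^{O(k)}$ and used it to locate the approximation threshold of unweighted MNCT at $1-2^{-\Theta(k)}$. The base of the exponential remains open. For the power set it lies between $2^{-194}$ and $1/5$, and we do not know whether the rule based on triples is optimal.

## A Omitted Proofs

### A.1 Proof of Proposition 2.2

Maintain a partition of the class in which targets from different parts are separated, starting with one part. In each round, process every nonsingleton part as follows. While at least two targets remain, choose an example on which they do not all agree. Give it to those with the minority label, breaking ties arbitrarily, and remove them as a new part. The last target forms its own part.

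Each round preserves the invariant and uses at most one example per target. Each new part has at most half the size of its parent. After $k$ rounds, all parts have size at most $\max\{1,m/2^k\}$, so each target clashes with at most $(m-1)/2^k$ others. □

### A.2 Proof of Lemma 4.1

Define
$$b_i^t=\mathbb E\big[(-1)^{x_i}\mid x_{<i},W_0,\dots,W_t\big],\qquad\Phi_t=\mathbb E\sum_{i\in W_t}(b_i^t)^2 .$$
A sign with mean $b$ has entropy at least $1-b^2$. By the chain rule, and since conditioning reduces entropy, $\mathsf H(x_{W_t}\mid W_t)\ge\mathbb E|W_t|-\Phi_t$. It suffices to bound $\Phi_t$.

By Pinsker's inequality, the squared difference between the means of two signs is at most twice their relative entropy. The chain rule therefore gives $\Phi_0\le2d$ and
$$\mathbb E\sum_i(b_i^{t+1}-b_i^t)^2\le2\,\mathsf I(x;W_{t+1}\mid W_0,\dots,W_t)\le2k .$$
The last inequality holds because, given $x$ and the history, $W_{t+1}$ is uniform on a $2^{-k}$ fraction of the subsets of $W_t$.

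The sampling rule also gives $\mathbb E\sum_{i\in W_{t+1}}(b_i^t)^2\le(\Phi_t+k)/2$. The triangle inequality now yields
$$\sqrt{\Phi_{t+1}}\le\sqrt{\Phi_t/2}+\sqrt{k/2}+\sqrt{2k}.$$
Iterating, $\sqrt{\Phi_t}\le\sqrt{2^{1-t}d}+3\sqrt k/(\sqrt2-1)\le9\sqrt k$. □

### A.3 Proof of Proposition 4.4

First let $k=1$. Use $\ell$ cyclically ordered triples of coordinates and one spare coordinate. A target finds its first nonconstant triple and selects the coordinate following the minority bit. If all triples are constant, it selects the spare coordinate. Let $p_\ell$ be the clash probability, and condition on the first triple of both targets.

- Both are nonconstant with probability $9/16$. The targets then clash exactly when these triples are equal, which has probability $1/6$. Indeed, if the minority positions differ, one selection requires equal majority values and the other requires opposite values.
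- Exactly one is constant with probability $6/16$. The two required agreements are then independent fair events.
- Both are constant with probability $1/16$, and the process repeats.

Hence $p_\ell=\frac9{16}\cdot\frac16+\frac6{16}\cdot\frac14+\frac1{16}p_{\ell-1}$, which tends to $1/5$. For general $k$, apply the rule on $k$ disjoint blocks of coordinates. □

### A.4 Proof of Lemma 5.1

We use two published results.

- **PCP theorem** (Dinur, 2007, with the occurrence reduction of Papadimitriou and Yannakakis, 1991). There are constants $D,\varepsilon_0>0$ and a polynomial-time transformation into 3CNF formulas with $s\le s'\le s\,\mathrm{polylog}\,s$ clauses, each variable occurring in at most $D$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\varepsilon_0s'$ output clauses.
- **Parallel repetition** (Parnafes et al., 1997; Holenstein, 2009, Theorem 17). Suppose a two-prover game has value at most $1-\zeta$. Suppose also that, for each question pair, the accepted answer pairs can be partitioned into at most $q$ rectangles, where $q\ge2$. Then its $t$-fold repetition has value at most $\exp(-c_\zeta t/\log q)$, where $c_\zeta>0$ depends only on $\zeta$.

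*The grid.* Apply the PCP transformation, and split the clauses into $g=\lceil\sqrt{s'}\rceil$ groups of size at most $g$. Greedily color the variables with $r=3Dg$ colors so that variables occurring in a common group have different colors. Add empty groups to obtain $r$ groups. Cell $(i,j)$ of an $r\times r$ grid is *occupied* by the variable of color $j$ in group $i$, if there is one.

A filling of row $i$ is *legal* if its occupied cells hold bits satisfying group $i$. A filling of a column is *legal* if its occupied cells hold bits that are equal whenever their variables are equal. If some row has no legal filling, exhaustive search refutes the formula.

A satisfying assignment fills all rows and columns legally. For an unsatisfiable formula, legal columns define an assignment violating at least $\varepsilon_0s'$ clauses. They therefore differ from any legal rows in at least $\varepsilon_0s'/D=\Omega(r^2)$ cells.

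*The game.* Choose a prime $q\in[r/\delta,2r/\delta]$ and view $[r]$ as a subset of $\mathbb F_q$. Two provers receive independent uniform $i,j\in\mathbb F_q$ and answer with polynomials $A,B$ of degree less than $r$. If $i\in[r]$, the allowed answers $A$ are those whose values on $[r]$ fill row $i$ legally. The analogous restriction applies to $B$ and column $j$. The provers win if $A(j)=B(i)$.

For a satisfiable formula, bivariate interpolation of a legal grid gives a perfect strategy. Otherwise, the value is at most $1-\Omega(\delta^2)$. The accepted answers form $q$ disjoint rectangles, one for each common value. Thus some $t\ge2$ with $t=O_\delta(\log q)$ repetitions reduce the value to at most $\delta$.

*The instance.* Let $U=\Gamma=\mathbb F_q^t\times\mathbb F_q^t$, with the involution exchanging the two components. A label of $u=(i,j)$ is a pair $(A,B)$ of allowed answers to $i$ and $j$ in the repeated game. For $v=(i',j')$, put $\pi_{uv}(A,B)=(A(j'),B(i'))$, evaluating coordinatewise.

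The perfect strategy gives property 1. For property 2, fix $j$ and $i'$. The two labelings then define strategies on the questions $i$ and $j'$, and consistency implies a win. Property 3 holds because distinct polynomials of degree less than $r$ agree on at most a $\delta$ fraction of $\mathbb F_q$. Finally, $M=q^{2t}\ge q^4$ and $\log\sum_u|\Sigma_u|=O_\delta(q\log^2q)$. This gives property 4 and the running time. □

### A.5 Proof of Lemma 5.2

Write $\omega=(v,z,S)$, and let $\omega'$ be an independent copy. We choose parameters $\tau,\eta>0$ at the end. Let $P=\{e:\Pr[e\in S]>\eta\}$, so that $|P|\le k/\eta$. The indicator of agreement on $S\cup S'$ equals
$$2^{-|S|-|S'|}\sum_{F\subseteq S,\ G\subseteq S'}\chi_F(C)\chi_F(C')\chi_G(C)\chi_G(C').\tag{3}$$

*The main term.* The terms with $F,G\subseteq P$ sum to at least $4^{-k}$ times the indicator of agreement on $(S\cup S')\cap P$. The map $\varphi_v$ is injective on $P$ except with probability $\delta|P|^2$. Conditioned on injectivity, $C|_P$ is uniform. By Corollary 3.5, these terms have expectation at least $2^{-196k}-2\delta k^2/\eta^2$.

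*The remaining terms.* Number the subsets of each teaching set by $1,\dots,2^k$, giving unused numbers coefficient zero. Split the remaining terms of (3) into those with $F\not\subseteq P$ and those with $F\subseteq P$, $G\not\subseteq P$. After exchanging the two copies where needed, their expectation is a sum of at most $2\cdot4^k$ expressions
$$\Theta=\mathbb E\big[\alpha(\omega)\beta(\omega')\chi_{F(\omega)}(C')\chi_{G(\omega')}(C)\big].$$
Here $|\alpha|,|\beta|\le1$, $F\subseteq S$, $G\subseteq S'$, and $\alpha=0$ whenever $F\subseteq P$.

Let $\varphi_v[F]$ be the set of elements with an odd number of preimages in $F$. Then $\chi_F(C)=\chi_{\varphi_v[F]}(z)$. For distinct sets $F_1,F_2$ of size at most $k$,
$$\Pr_v\big[\varphi_v[F_1]=\varphi_v[F_2]\big]\le2k\delta,\tag{4}$$
since equality forces a fixed element of $F_1\triangle F_2$ to collide with another. Call $G_0$ *heavy* for $v'$ if $\Pr[G=G_0\mid v']>\tau$, and *light* otherwise.

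*Heavy sets.* Fix $v'$ and one of its at most $1/\tau$ heavy sets $G_0$. Define
$$g(z')=\mathbb E[\beta\,\mathbf 1_{G=G_0}\mid v',z'],\qquad r_J=\Pr_\omega\big[F\not\subseteq P,\ \varphi_{v'}[F]=J\big].$$
By Cauchy–Schwarz and Parseval's identity, this set contributes at most $\sum_Jr_J|\hat g(J)|\le(\sum_Jr_J^2)^{1/2}$ in absolute value. Two independent copies of $F$ are equal and not contained in $P$ with probability at most $\eta$. Hence (4) gives $\mathbb E_{v'}\sum_Jr_J^2\le\eta+2k\delta$.

*Light sets.* Fix $v,v'$, and define
$$f_J(z)=\mathbb E\big[\alpha\,\mathbf 1_{\varphi_{v'}[F]=J}\mid v,z\big],\qquad g_K(z')=\mathbb E\big[\beta\,\mathbf 1_{G\text{ light},\ \varphi_v[G]=K}\mid v',z'\big].$$
The contribution is $\sum_{|J|,|K|\le k}\hat f_J(K)\hat g_K(J)$. Since $\sum_J|f_J|\le1$, Parseval's identity gives $\sum_{J,K}\hat f_J(K)^2\le1$. Put $q_K=\Pr[G\text{ light},\ \varphi_v[G]=K\mid v']$. By (1),
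$$\sum_K\sum_{|J|\le k}\hat g_K(J)^2\le3^k\sum_Kq_K^{3/2}\le3^k\Big(\sum_Kq_K^2\Big)^{1/2}.$$
Lightness and (4) give $\mathbb E_v\sum_Kq_K^2\le\tau+2k\delta$.

Combining the two cases with Cauchy–Schwarz and Jensen's inequality,
$$|\Theta|\le\tau^{-1}(\eta+2k\delta)^{1/2}+3^{k/2}(\tau+2k\delta)^{1/4}.$$
Choose $\tau$, then $\eta$, then $\delta$ sufficiently small in terms of $k$ and $\varepsilon$. □

### A.6 Proof of Lemma 5.3

For each outcome of the functions $h_{uv}$, fix an optimal budget-$k$ map $T$ on the indexed family $(C_v)_{v\in V}$. Let $\Xi$ be its fraction of clashing pairs. We bound $\mathbb E\Xi$ from below. If $n$ is the number of examples, there are at most $2^L$ possible teaching sets, where $L=k\log(n+1)=o(\sqrt M)$ by property 4.

*Keeping one copy of each player.* Form $V_0$ by independently choosing one uniform copy of each player. For $v\in V_0$, delete from $T(C_v)$ all examples owned by $V_0\setminus\{v\}$, and call the result $T_0(v)$. For a uniform $v\in V_0$, a deletion occurs with probability at most $k\delta$. Pairs of copies of the same player form an $o(1)$ fraction of all pairs. Hence the fraction $\Xi_0$ of pairs of $V_0$ that clash under $T_0$ satisfies
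$$\mathbb E\Xi\ge\mathbb E\Xi_0-2k\delta-o(1).\tag{5}$$

Now fix $V_0$ and identify it with $U$. Let $E$ be the set of examples owned outside $V_0$, and put $S_v=T_0(v)\cap E$. Let $B=(V\setminus V_0)\times\Gamma$. The strings $z_v=(h_{wv})_{w\notin V_0}\in\{0,1\}^B$, for $v\in V_0$, are independent and uniform. On $E$, we have $C_v=z_v\circ\varphi_v$, where $\varphi_v(w,a)=(w,\pi_{wv}(a))$. By property 3, these maps satisfy the hypothesis of Lemma 5.2. Let $\Xi_1$ be the fraction of pairs of $V_0$ for which $C_u,C_v$ agree on $S_u\cup S_v$.

*Examples selected by their owners.* Fix all strings $z_v$ and any candidate for $T_0$. Consider a pair $u,v$ counted by $\Xi_1$. It clashes if $h_{uv}(\pi_{uv}(a))=1$ for all $(u,a)\in T_0(u)$ and $h_{uv}(\overline{\pi_{vu}(b)})=0$ for all $(v,b)\in T_0(v)$. This has probability at least $4^{-k}$ unless some such $a,b$ are consistent. By property 2, that exception affects at most a $k^2\delta+o(1)$ fraction of all pairs.

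These events are independent for distinct pairs. Hoeffding's inequality gives
$$\Xi_0\ge4^{-k}\Xi_1-(k^2+1)\delta-o(1)\tag{6}$$
except with probability $\exp(-\Omega(\delta^2M^2))$. There are at most $2^{LM}=2^{o(M^2)}$ candidates. Thus (6) holds for all of them, including the actual $T_0$, with probability $1-o(1)$.

*Reducing correlations.* The set $S_v$ may depend on all the strings, so Lemma 5.2 does not yet apply. Put $Y_v=(z_v,S_v)$. Order $V_0$ uniformly at random as $v_1,\dots,v_M$, and let $Z_j=(v_i,Y_{v_i})_{i\le j}$. All entropies below are also conditioned on the ordering.

Given $Z_j$, the remaining strings have total entropy at least $(M-j)|B|-jL$. Let $\ell=\lfloor\sqrt M\rfloor$. By subadditivity and symmetry, for $j\le\ell$,
$$\mathsf H(z_{v_{j+1}}\mid Z_j)\ge|B|-\frac{jL}{M-j}=|B|-o(1).\tag{7}$$
Set $a_j=\mathsf H(Y_{v_{j+1}}\mid Z_j)$. Then $a_0\le|B|+L$ and $a_\ell\ge|B|-o(1)$. Consequently, some $j<\ell$ satisfies
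$$\mathsf I(Y_{v_{j+1}};Y_{v_{j+2}}\mid Z_j)=a_j-a_{j+1}=o(1).\tag{8}$$

Given $Z_j$, define a law $\lambda_v$ for each player. Choose $z$ uniformly, and choose $S$ from the conditional law of $S_v$ given $Z_j$ and $z_v=z$. Take $S=\varnothing$ if this law is undefined or if $v\in\{v_1,\dots,v_j\}$.

For distinct $u,v\notin\{v_1,\dots,v_j\}$, consider the conditional law of $(Y_u,Y_v)$. Its relative entropy with respect to $\lambda_u\times\lambda_v$ equals the mutual information of $Y_u,Y_v$ plus the entropy deficiencies of $z_u$ and $z_v$, all given the value of $Z_j$. By (7), (8), and Pinsker's inequality, the two laws have average total variation distance $o(1)$.

Given $Z_j$, the pair $(v_{j+1},v_{j+2})$ is also within distance $o(1)$ of two independent uniform players. Applying Lemma 5.2 to the laws $\lambda_v$, for each value of $Z_j$, yields
$$\mathbb E\Xi_1\ge2^{-196k}-\varepsilon-o(1).$$

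*Conclusion.* These estimates hold uniformly over $V_0$. Together with (5) and (6), they give $\mathbb E\Xi\ge2^{-199k}$ for sufficiently small $\varepsilon,\delta$ and sufficiently large $s$. Since $\Xi\le1$, we have $\Xi\ge2^{-200k}$ with probability at least $2^{-200k}$.

Finally, two given targets coincide with probability at most $2^{-(m-2)}$, as one sees by inspecting one example of every other owner. All targets are therefore distinct with probability $1-o(1)$, which proves the lemma. □
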